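# Resilient Active Scoring: Tight Bounds on the Benefit of Combining Comparisons and Log-Concave Ratings

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a scoring system choose its questions adaptively and still limit the influence of each answer? Fageot et al. (2026) prove that their SCoRa estimator is Lipschitz-resilient on a fixed dataset, and observe that mixing ratings with comparisons pays off under active learning. We show that their active-learning rule loses this resilience, and we determine the least cost at which any protocol can keep it.

We consider sufficiently many entities, without embeddings, whose scores lie within $M$ of the rating threshold. A rating costs $1$ and has a log-concave root law with noise level $1\le S\le 2M$. A comparison costs $\rho\ge1$. Most score differences must be recovered within $\varepsilon$, and one altered answer may move the scores by at most $L$, where $\varepsilon^2\le L\le1$. Up to constant factors, the optimal worst-case cost per entity is
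$$\frac ML+\min\Big\{\frac{S^2}{\varepsilon^2},\ \Big(\frac{\rho S}{L}\Big)^{2/3}+\frac{\rho}{\varepsilon^2}\Big\}.$$
For $\varepsilon=1$, mixing can thus beat the better single modality by a factor of order $M^{2/3}$, and by no more. Without resilience, the factor is at most polylogarithmic in $M$.

## 1. Introduction

A platform that learns scores from human feedback faces two constraints. Feedback is expensive, so the platform wants to ask only the most useful questions. Some feedback is careless or malicious, so no single answer should matter much.

The SCoRa model of Fageot et al. (2026) addresses both. It treats a rating as a comparison with a latent threshold. Its maximum a posteriori (MAP) estimator is provably monotone and Lipschitz-resilient. In simulations, a mix of cheap ratings and costly comparisons outperforms either alone when the ratings decide which pairs get compared.

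These findings concern different objects, however. The guarantees apply to edits of a finished dataset, whereas the gain comes from letting early answers shape that dataset. An answer altered during elicitation also changes the questions that follow it.

So, *how much of the benefit of diversity survives if the whole protocol must be resilient?* We find that this requirement can make the benefit much larger (Table 1).

| Protocols | Ratings only | Comparisons only | Both |
|---|---|---|---|
| Passive | $\Omega(M^2)$ | $\Omega(M^2)$ | $\Omega(M^2)$ |
| Active, unconstrained | $\Theta(M^2)$ | $\tilde\Theta(M)$ | $\tilde\Theta(M)$ |
| Active and resilient | $\Theta(M^2)$ | $\Theta(M^2)$ | $\Theta(M^{4/3})$ |

*Table 1. Optimal cost per entity, for many entities, uniform root laws, $\rho=M$ and $L=\varepsilon=1$. The tilde hides logarithmic factors.*

**Related works.** Lipschitz resilience was studied for voting by Allouah et al. (2024), and for generalized Bradley–Terry models by Fageot et al. (2024). Like Fageot et al. (2026), these works take the dataset as given.

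Shah et al. (2016) compare cardinal and ordinal feedback under fixed designs. Methods that combine the two were proposed by Ye and Doermann (2014), Li et al. (2018) and Perez-Ortiz et al. (2019). Xu et al. (2020) prove upper and lower bounds for thresholding with both signals. Zeng et al. (2026) give cost-aware guarantees for best-arm identification, and Goldberger and Rudi (2026) give a consistent policy for top-$k$ selection. These works do not constrain the influence of an answer. To our knowledge, the cost of doing so with two modalities has not been determined before.

The theory of searching with lies (Rivest et al., 1980; Pelc, 2002; Dagan et al., 2018) asks for exact recovery despite a given number of false answers. We borrow its idea of disguising one instance as another, which yields our term $M/L$. The term $(\rho S/L)^{2/3}$ comes from letting noise disguise one modality while an attacker disguises the other.

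**Contributions.** First, we give an example where, under the active-learning rule of SCoRa with $N$ comparisons, raising one rating *lowers* the rated entity's score by order $\sqrt N$.

Second, under the assumptions of Section 2, we determine up to constants which numbers of ratings and comparisons allow accurate and resilient scoring. The lower bound covers all adaptive randomized protocols. When entities are numerous, it is matched by an explicit protocol that is also pairwise monotone.

Third, we deduce the largest gain that mixing can achieve in this setting. We also show that the gain in Table 1 requires both adaptivity and resilience.

**Structure.** Section 2 defines protocols and their guarantees. Section 3 gives the example, and Section 4 the main theorem. Section 5 quantifies the benefit of diversity, and Section 6 concludes. The longer proofs are in the Appendix.

## 2. The Elicitation Model

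### 2.1 Ratings, Comparisons, and Costs

We use the SCoRa observation model without embeddings. There are $A\ge2$ entities with scores $\theta_1,\dots,\theta_A$, and a threshold $\theta_0$. All are unknown. We write $\theta_{ab}=\theta_a-\theta_b$ and
$$\Theta_M=\{\theta: |\theta_{a0}|\le M\text{ for all }a\in[A]\}.$$

A *root law* $f$ is an even probability law, not a point mass, with finite exponential moments. Let
$$\Phi_f(u)=\log\int e^{ur}f(dr),\qquad P^f_u(dr)=e^{ur-\Phi_f(u)}f(dr).$$
Then $P^f_u$ has mean $\Phi_f'(u)$ and variance $\Phi_f''(u)$.

Two root laws $f$ and $g$ are known. Comparing $a$ with $b$ costs $\rho$ and returns a sample of $P^f_{\theta_{ab}}$. Rating $a$ costs $1$ and returns a sample of $P^g_{\theta_{a0}}$.

The comparison law $f$ is arbitrary, and may be binary. Unless stated otherwise, $g$ has a log-concave density. Its *noise level* is
$$S=\max_{|u|\le M}s(u),\qquad s(u)=\Phi_g''(u)^{-1/2}.$$

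**Standing assumptions.** We assume
$$M\ge16,\qquad 1\le S\le 2M,\qquad \rho\ge1,\qquad 0<\varepsilon^2\le L\le1,\qquad 0<\delta\le 1/10.$$
Here $\delta$ is the failure probability in Definition 2.1 below. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $f$ and $\delta$.

The Gaussian root law of variance $S^{-2}$ has noise level $S$. For the uniform law on $[-1,1]$, we have
$$\frac1{u^2+3}\le\Phi_g''(u)=\frac1{u^2}-\frac1{\sinh^2u}\le\frac1{u^2},$$
so $M\le S\le2M$. This large noise level reflects the saturation of ratings far from the threshold.

### 2.2 Protocols and Their Guarantees

An *answer table* $T$ has countably many cells for each possible question. Reversing a comparison negates its answer. In an *honest* table, the cells are independent and follow the laws above.

A *protocol* draws a random seed, opens finitely many cells one at a time, and outputs $\hat\theta(T)\in\mathbb R^{A+1}$. Opening a cell means asking its question once more. Each choice of cell may depend on earlier answers. If the choices depend only on the seed, the protocol is *passive*.

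A protocol has *load* $(n_r,n_c)$ if, for every $\theta\in\Theta_M$, it opens at most $An_r$ ratings and $An_c$ comparisons of an honest table in expectation. Its *cost* is the supremum over $\Theta_M$ of its expected spending, divided by $A$.

**Definition 2.1.** A protocol is:

- *$\varepsilon$-accurate* if $\mathbb P(|\hat\theta_{ab}-\theta_{ab}|>\varepsilon)\le\delta$ for every $\theta\in\Theta_M$, where the table is honest and $(a,b)$ is a uniformly random pair of distinct entities;
- *$L$-resilient* if, for every seed, $\|\hat\theta(T)-\hat\theta(T')\|_2\le Lk$ whenever $T$ and $T'$ differ in at most $k$ cells;
- *pairwise monotone* if, for every seed, raising a comparison of $a$ with $b$ never lowers $\hat\theta_{ab}$, and raising a rating of $a$ never lowers $\hat\theta_{a0}$.

For passive protocols, the last two properties are those of Fageot et al. (2026, Section 3), applied to modified answers. For active protocols, they also account for the effect of an answer on later questions. An attacker who overwrites $k$ answers as they arrive moves a resilient output by at most $Lk$.

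## 3. Active Learning Breaks the Guarantees of SCoRa

With unit prior variances, the SCoRa MAP $\theta^*$ minimizes
$$\mathcal L(\theta)=\frac{\|\theta\|_2^2}2+\sum_{(a,b,r)}\big[\Phi_f(\theta_{ab})-r\theta_{ab}\big]+\sum_{(a,t)}\big[\Phi_g(\theta_{a0})-t\theta_{a0}\big],$$
where the sums run over the comparisons and the ratings. The active rule of Fageot et al. (2026, Section 5.1) first computes the MAP $\tilde\theta$ from the ratings. It then draws $N$ independent pairs with probabilities proportional to $\exp(\tilde\theta_a+\tilde\theta_b)$, and outputs the MAP of all the data.

**Proposition 3.1.** Take uniform root laws, $A=3$ and $(\theta_0,\theta_1,\theta_2,\theta_3)=(0,-M,0,0)$. Run the active rule with one rating of entity 1 and $N=M^2$ comparisons. There are constants $0<\ell_-<\ell_+$ such that, in probability as the integer $M$ grows:

- $\theta^*_{10}/\sqrt N\to-\ell_-$ if all answers are honest;
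- $\theta^*_{10}/\sqrt N\to-\ell_+$ if the rating is raised to $+1$ when it is given.

*Proof.* See Appendix A. ∎

The rule is therefore neither pairwise monotone nor $o(\sqrt N)$-resilient. By the resilience bound of Fageot et al. (2026), the same edit made after data collection moves the entity scores by at most $4$.

## 4. The Cost of Resilience

We now allow any selection rule and any estimator. Call $(n_r,n_c)$ *$c$-admissible* if it satisfies
$$n_r+n_c\ge c\,M/L,\tag{R1}$$
together with at least one of
$$1+n_r\ge c\,S^2/\varepsilon^2,\tag{R2}$$
$$n_c\ge c/\varepsilon^2\quad\text{and}\quad n_c\sqrt{1+n_r}\ge c\,S/L.\tag{R3}$$

**Theorem 4.1.** Under the standing assumptions, there are $c,C>0$, depending only on $f$ and $\delta$, such that the following hold.

1. For every $A\ge2$, the load of any $\varepsilon$-accurate, $L$-resilient protocol is $c$-admissible.
2. If $(n_r,n_c)$ is $C$-admissible and $A$ is large enough in terms of all other parameters, some protocol of load $(n_r,n_c)$ is $\varepsilon$-accurate, $L$-resilient and pairwise monotone.

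*Proof.* See Appendix B for part 1 and Appendix C for part 2. ∎

Let $B$ be the infimum cost of $\varepsilon$-accurate, $L$-resilient protocols. Let $B_r$ and $B_c$ be the same infimum over protocols that use only ratings and only comparisons, respectively.

**Corollary 4.2.** For $A$ large enough,
$$B\asymp\frac ML+\min\Big\{\frac{S^2}{\varepsilon^2},\ \Big(\frac{\rho S}L\Big)^{2/3}+\frac\rho{\varepsilon^2}\Big\},$$
$$B_r\asymp\frac ML+\frac{S^2}{\varepsilon^2},\qquad B_c\asymp\rho\Big(\frac ML+\frac1{\varepsilon^2}\Big).$$

*Proof.* A protocol of cost $\mathbf b$ has load $(\mathbf b,\mathbf b/\rho)$. Condition (R1) gives $\mathbf b\gtrsim M/L$, hence $1+\mathbf b\lesssim\mathbf b$. Then (R2) gives $\mathbf b\gtrsim S^2/\varepsilon^2$, while (R3) gives $\mathbf b\gtrsim\rho/\varepsilon^2$ and $\mathbf b^{3/2}\gtrsim\rho S/L$.

Conversely, if $\mathbf b$ is a large multiple of the stated expression, the load $(\mathbf b,\mathbf b/\rho)$ is $C$-admissible and costs at most $2\mathbf b$.

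For $B_r$ and $B_c$, use the loads $(\mathbf b,0)$ and $(0,\mathbf b/\rho)$. In the latter case, (R2) can hold only if $\varepsilon^{-2}\lesssim1$, and then (R1) already gives the lower bound. ∎

**Remark 4.3.** Part 1 uses less than Definition 2.1 provides. It only needs that an attacker who overwrites $k$ honest answers as they arrive moves the output by at most $Lk$ *in expectation*. Thus weakening resilience in this way, or adding monotonicity, changes the optimal cost by at most a constant factor.

## 5. How Much Does Diversity Help?

### 5.1 The Largest Possible Gain

**Corollary 5.1.** For $A$ large enough,
$$\frac{\min\{B_r,B_c\}}{B}\lesssim (M/\varepsilon)^{2/3}.$$
This order is attained by uniform ratings with $L=\varepsilon=1$ and $\rho=M$, where $B_r\asymp B_c\asymp M^2$ and $B\asymp M^{4/3}$.

*Proof.* If the minimum in Corollary 4.2 equals $S^2/\varepsilon^2$, then $B\asymp B_r$. Otherwise, use
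$$\min\{B_r,B_c\}\lesssim\frac ML+\frac\rho{\varepsilon^2}+\min\Big\{\frac{S^2}{\varepsilon^2},\frac{\rho M}L\Big\}.$$
The first two terms are $O(B)$. The third is at most
$$\Big(\frac{S^2}{\varepsilon^2}\Big)^{1/3}\Big(\frac{\rho M}L\Big)^{2/3}=\Big(\frac M\varepsilon\Big)^{2/3}\Big(\frac{\rho S}L\Big)^{2/3}\lesssim\Big(\frac M\varepsilon\Big)^{2/3}B.$$
The example follows by substituting $S\asymp M$. ∎

In this example, for large $M$, a load of cost $O(M^{4/3})$ violates (R2). Condition (R3) then forces $n_r\asymp M^{4/3}$ and $n_c\asymp M^{1/3}$. Each modality must receive a constant share of the budget.

### 5.2 What the Gain Depends On

**Proposition 5.2.** Let $A$ be large enough.

1. If resilience is not required, mixing lowers the optimal cost of $\varepsilon$-accuracy by a factor of at most $O(\log M\log\log M)$ relative to the better single modality.
2. If $g$ is uniform and $f$ is supported in $[-1,1]$, every passive $\varepsilon$-accurate protocol has cost $\gtrsim\min\{M^2,\rho M\}/\varepsilon^2\gtrsim\min\{B_r,B_c\}$.
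3. If $g$ is instead the binary law on $\{\pm1\}$, with no condition on $S$, every $\varepsilon$-accurate, $L$-resilient protocol with $n_r\le e^M/(50M^2)$ has $n_c\gtrsim M/L+\varepsilon^{-2}$.

*Proof.* See Appendix D. ∎

By part 3, Theorem 4.1 relies on fine-grained ratings. In the worst case, likes and dislikes save only a constant factor in comparisons unless exponentially many are collected.

### 5.3 Intuition

**Resilience rules out fast bisection.** Comparisons with well-chosen opponents locate an entity in about $\log M$ steps. An attacker who controls those few answers can place the entity anywhere. To choose resiliently within a window of width $W$, a protocol must ask about $W/L$ questions.

**Ratings shorten the window.** About $M/L$ ratings suffice for resilience at the scale of the whole range. After $n_r$ ratings, however, the score remains uncertain within a window of width $S/\sqrt{n_r}$. Inside it, an attacker can leave the ratings alone, so the comparisons must supply the resilience. This requires $n_c\gtrsim S/(L\sqrt{n_r})$. Balancing $n_r$ against $\rho n_c$ gives the exponent $2/3$.

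## 6. Conclusion

The monotonicity and resilience of SCoRa do not extend to its active-learning rule, but other active protocols have both properties. For log-concave ratings and many entities, we found their optimal cost up to constants in the parameter range of Section 2. Resilience turns out to be a reason in itself to collect both kinds of feedback.

Our optimal protocol is not the SCoRa MAP, and we have not optimized its constants. Our bounds are worst-case and concern most pairs of entities. They do not describe the simulations of Fageot et al. (2026), which use Cauchy scores and a top-weighted metric. Extending them to that metric and to embeddings remains open.

## Impact Statement

This work is theoretical. It suggests that a scoring system should be audited together with its question-selection rule, because a guarantee for the estimator alone can understate the influence of one answer.

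## Appendix A. Proof of Proposition 3.1

For the uniform law, $\Phi'(u)=\coth u-1/u$. Given the rating $t\in[-1,1]$, the first MAP has $\tilde\theta_2=\tilde\theta_3=0$ and $\tilde\theta_1=-\tilde\theta_0=v$, where $v+\Phi'(2v)=t$. A sampled pair therefore contains entity 1 with probability $q=2e^v/(2e^v+1)$. Let $y\in(0,1)$ solve
$$\tfrac23y=q(1/y-1).$$
The quantities $v$, $q$ and $y$ are continuous and strictly increasing in $t$. The estimates below hold in probability, uniformly in $t$.

Let $N_{ab}$ be the number of comparisons of $a$ with $b$, and $\bar r_{ab}$ their mean. Define $\nu$ by $\Phi'(\nu)=\bar r_{23}$, so that $\nu=o(1)$. Consider
$$\theta^\circ=\big(0,\ -\tfrac23yM,\ \tfrac13yM+\tfrac\nu2,\ \tfrac13yM-\tfrac\nu2\big).$$
The pair $(2,3)$ contributes nothing to $\nabla\mathcal L(\theta^\circ)$, and the rating contributes $O(1)$.

For $b\in\{2,3\}$, we have $N_{b1}=(q/2+o(1))M^2$. Each answer on this pair has mean $\Phi'(M)$ and variance at most $M^{-2}$, so $\bar r_{b1}=1-(1+o(1))/M$. Hence
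$$N_{b1}\big(\Phi'(\theta^\circ_{b1})-\bar r_{b1}\big)=-\tfrac q2(1/y-1)M+o(M)=-\tfrac13yM+o(M).$$
This quantity is added to coordinate $b$ of the gradient and subtracted from coordinate 1. These terms cancel the prior's gradient $\theta^\circ$ up to $o(M)$.

Since $\mathcal L$ is 1-strongly convex,
$$\|\theta^*-\theta^\circ\|_2\le\|\nabla\mathcal L(\theta^\circ)\|_2=o(M).$$
The honest rating tends to $-1$ in probability. The claim follows with $\ell_\pm=\frac23y(\pm1)$. ∎

## Appendix B. The Lower Bound (Theorem 4.1, Part 1)

### B.1 Standard Facts

A log-concave variable satisfies $(\mathbb E|X|^k)^{1/k}\le2k\,\mathbb E|X|$ (Lovász and Vempala, 2007). Each $P_u^g$ is log-concave. With $X=t-\Phi_g'(u)$, $t\sim P^g_u$ and $\kappa=216$, we get
$$\mathbb E|X|^3\le\kappa\,s(u)^{-3}.$$
This is our only use of log-concavity. Since $\Phi_g'''(u)=\mathbb EX^3$ and $(\mathbb EX^2)^2\le\mathbb E|X|\,\mathbb E|X|^3$, it implies
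$$|s'(u)|\le\frac\kappa2,\qquad\mathbb E|X|\ge\frac1{\kappa s(u)}.\tag{1}$$

For any root law and any $d>0$,
$$\mathrm{KL}(P_u\|P_{u+d})=\int_0^d(d-y)\Phi''(u+y)\,dy\le\frac{d^2}2\max_{[u,u+d]}\Phi''.\tag{2}$$

We also use the chain rule for adaptive sampling (see Kaufmann et al., 2016). Take two tables whose cells are independent, and identically distributed for each question. The KL divergence between the two runs is a sum over questions. Each term is the divergence between the two answer laws, multiplied by the expected number of times the question is asked on the first table.

### B.2 A Hybrid Table

**Lemma B.1.** Let $f,g$ be any root laws, and consider an $\varepsilon$-accurate protocol of load $(n_r,n_c)$. Let $[u,u+d]\subseteq[-M,M]$ with $d\ge4\varepsilon$. Put $J=\max_{[u,u+d]}\Phi_g''$ and $F=\max_{[-d,d]}\Phi_f''$.

- (a) We have $2n_r+4n_c\ge3/5$ and $d^2(n_rJ+2n_cF)\ge18/25$.
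- (b) If the protocol is $L$-resilient and $d^2n_rJ\le1/50$, then $n_c\ge d/(300L)$.
- (c) If the protocol is $L$-resilient, then $n_r+n_c\ge d/(300L)$.

*Proof.* Set $\theta_0=0$. Draw the other scores independently and uniformly from $\{u,u+d\}$, and draw an independent uniform pair $(a,b)$ of distinct entities. For $i\in\{0,1\}$, let $\theta^i$ be $\theta$ with coordinate $a$ set to $u+id$. Let $T^i$ be an honest table for $\theta^i$. Couple the two tables to agree on all cells that do not involve $a$, and use the same seed in all runs.

The law of $(a,b,\theta^i)$ is that of $(a,b,\theta)$ conditioned on an event of probability $1/2$. On $T^i$, the protocol therefore opens, in expectation, at most $2n_r$ ratings of $a$ and $4n_c$ comparisons involving $a$. For the same reason, $Y(T)=\hat\theta_{ab}(T)+\theta_b$ satisfies
$$\mathbb P\big(Y(T^0)\le u+\varepsilon\big)\ge\tfrac45,\qquad\mathbb P\big(Y(T^1)\ge u+d-\varepsilon\big)\ge\tfrac45.\tag{3}$$
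We regard $(a,b,\theta^0)$ as part of each run, and apply the chain rule conditionally on it.

*(a)* By (3), the runs on $T^0$ and $T^1$ are at total variation distance at least $3/5$. They coincide unless a cell involving $a$ is opened, which gives the first inequality. By (2), their divergence is at most $d^2(n_rJ+2n_cF)$. Pinsker's inequality gives the second.

*(b)* Let $T^h$ take the ratings of $a$ from $T^1$, and every other cell from $T^0$. This hybrid table need not be honest for any score vector. The divergence from the run on $T^0$ to the run on $T^h$ is at most $d^2n_rJ\le1/50$. Their total variation distance is thus at most $1/10$.

Let $k=\lfloor40n_c\rfloor$. Let $E$ be the event that a run has $Y\le u+\varepsilon$ and opens at most $k$ comparisons involving $a$. By (3) and Markov's inequality, $E$ has probability at least $7/10$ on $T^0$. It therefore has probability at least $3/5$ on $T^h$.

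Now run the protocol on $T^1$, while an attacker replaces the first $k$ opened comparisons involving $a$ by their values in $T^0$. Call the resulting table $T'$. It differs from $T^1$ in at most $k$ cells. Whenever $E$ holds on $T^h$, the runs on $T'$ and $T^h$ see the same answers, so they coincide.

Together with (3), this shows that $Y(T^1)-Y(T')\ge d-2\varepsilon\ge d/2$ with probability at least $2/5$. Hence
$$\frac d5\le\sqrt2\,\mathbb E\|\hat\theta(T^1)-\hat\theta(T')\|_2\le\sqrt2Lk\le40\sqrt2\,Ln_c,$$
which proves (b).

*(c)* Repeat the proof of (b) with $T^h=T^0$ and $k=\lfloor40(n_r+n_c)\rfloor$. This time, count and overwrite ratings of $a$ as well as comparisons involving $a$. ∎

### B.3 Proof of Part 1

Lemma B.1(c) on $[-M,M]$ gives (R1). Next, put
$$d_*=\frac S{15\kappa\sqrt{1+n_r}}.$$
If $d_*<4\varepsilon$, then (R2) holds.

Otherwise, choose an interval of length $d_*$ in $[-M,M]$ that contains a point where $s=S$. This is possible because $d_*\le M$. By (1), $s\ge S/2$ on this interval. Thus $J\le4/S^2$, and
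$$d_*^2n_rJ\le4/225<1/50.$$
Lemma B.1(b) gives $n_c\ge d_*/(300L)$, which is the second inequality of (R3).

Finally, Lemma B.1(a) on a subinterval of length $4\varepsilon$ gives
$$32\,\varepsilon^2n_c\max_{[-4,4]}\Phi_f''\ge\tfrac{18}{25}-\tfrac1{50}.$$
This is the first inequality of (R3). ∎

The alternative "(R2) or $n_c\gtrsim\varepsilon^{-2}$" was obtained without using resilience.

## Appendix C. The Optimal Protocol (Theorem 4.1, Part 2)

We calibrate a small panel of entities and locate every other entity against it, as is done with item banks in adaptive testing (Lord, 1980). The difficulty is to keep the output Lipschitz when an edit changes which cells are opened. Write $[x]_R$ for the projection of $x$ onto $[-R,R]$.

### C.1 Two Estimators

Both estimators average a bounded statistic, in the spirit of Huber (1964).

**Lemma C.1 (Ratings).** Let $K=128\kappa^2$. There is a function $Z$ of $n$ ratings, nondecreasing in each, with two properties. One edit changes $Z$ by at most $KM/n$. For independent samples of $P_u^g$ with $|u|\le M$, we have $\mathbb E(Z-u)^2\le K^2S^2/n$.

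*Proof.* Write $\Phi=\Phi_g$, and define
$$\phi(t)=-M+\int_{-M}^M\mathbf 1\{t>\Phi'(v)\}\,dv\in[-M,M],\qquad\mu(u)=\mathbb E_u\phi(t).$$

We first bound the variance of $\phi$. For $u<v<M$, Chernoff's bound and $\Phi''\ge S^{-2}$ give
$$\mathbb P_u(\phi>v)\le e^{\Phi(v)-\Phi(u)-(v-u)\Phi'(v)}\le e^{-(v-u)^2/(2S^2)}.$$
The lower tail is bounded in the same way. Integrating gives $\operatorname{Var}_u\phi\le\mathbb E_u(\phi-u)^2\le4S^2$.

We next bound the slope of $\mu$. With $X=t-\Phi'(u)$,
$$\mu'(u)=\mathbb E_u[X\phi(t)]=\int_{-M}^M\mathbb E_u\big[X\,\mathbf 1\{X>\Phi'(v)-\Phi'(u)\}\big]\,dv.$$
Since $X$ is centered, every real $y$ satisfies
$$\mathbb E[X\mathbf 1\{X>y\}]\ge\max\{0,\tfrac12\mathbb E|X|-|y|\}.$$

Suppose $|v-u|\le s(u)/(16\kappa)$. By (1), $s\ge s(u)/2$ between $u$ and $v$, so $|\Phi'(v)-\Phi'(u)|\le1/(4\kappa s(u))$. By (1) again, the integrand at $v$ is at least $1/(4\kappa s(u))$. As $s(u)\le2M$, such points $v$ occupy a length of at least $s(u)/(16\kappa)$ in $[-M,M]$. Hence $\mu'\ge1/(64\kappa^2)$ on $[-M,M]$.

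Project the sample mean of $\phi$ onto $[\mu(-M),\mu(M)]$, and let $Z$ be its image under $\mu^{-1}$. Both claims follow because $\mu^{-1}$ is increasing and $64\kappa^2$-Lipschitz. ∎

**Lemma C.2 (Comparisons).** For $R>0$, there are $\eta_R>0$, depending only on $f$ and $R$, and a nondecreasing function $D_R$ of $m$ comparisons, with two properties. One edit changes $D_R$ by at most $2/(\eta_Rm)$. For independent samples of $P^f_d$, with any $d\in\mathbb R$,
$$\mathbb P\big(|D_R-[d]_R|>y\big)\le2e^{-m\eta_R^2y^2/2}.$$

*Proof.* Let $\mu(d)=\mathbb E_d\operatorname{sign}(r)$. Its derivative $\operatorname{Cov}_d(\operatorname{sign}r,r)$ is continuous and positive. Let $\eta_R$ be the minimum of this derivative on $[-R,R]$. Project the mean sign onto $[\mu(-R),\mu(R)]$ and apply $\mu^{-1}$. The claims follow from the Lipschitz bound on $\mu^{-1}$ and Hoeffding's inequality. ∎

### C.2 The Panel

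Draw a uniformly random *panel* of $p=\lceil30M/\delta\rceil$ entities. Fix a reference $o$, which is the threshold if ratings are used, and the first panel member otherwise. Put $u_a=\theta_{ao}\in[-2M,2M]$.

For each panel member $b\ne o$, compute an estimate $x_b$ of $u_b$ from $\lceil A^{2/3}\rceil$ questions against $o$. Use Lemma C.1 if $o$ is the threshold, and $D_{2M}$ otherwise. Set $x_o=0$. As $A\to\infty$ with the other parameters fixed, the following hold uniformly over $\Theta_M$:

- this calibration uses $o(A)$ questions;
- one edit changes a single $x_b$, by at most $\zeta=o(A^{-1/2})$;
- with probability tending to one, the panel is *calibrated*, meaning that $|x_b-u_b|\le\varepsilon/4$ for all its members.

Call $a$ *covered* if some panel member has a score within $1$ of $\theta_a$. Split the score range into at most $3M$ intervals of length at most $1$, holding fractions $q_i$ of the entities. A uniformly random entity is uncovered with probability at most
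$$\sum_iq_i(1-q_i)^p\le3M/p\le\delta/10.$$

Opponents will be selected using randomly rounded estimates, a device also used for replicable algorithms (Impagliazzo et al., 2022). Draw $U$ uniformly in $[0,1)$, put $\gamma=\delta/(20p)$, and define
$$\bar x_b=\lfloor x_b+U\rfloor,\qquad\lambda=\min\Big\{1,\ \frac1\gamma\min_b\operatorname{dist}(x_b+U,\mathbb Z)\Big\}.$$
Then $\mathbb P(\lambda<1)\le2p\gamma=\delta/10$. The factor $\lambda$ will remove the discontinuities caused by rounding.

### C.3 Probes and Refinement Steps

Fix an entity $a$ outside the panel. For $z\in\mathbb R$, let $b(z)$ be the panel member that minimizes $|\bar x_b-z|$, with ties broken by index. A *probe at $z$* compares $a$ with $b(z)$ a total of $m$ times, and returns
$$G(z)=D_9-[z-x_{b(z)}]_7.$$
It is *$\xi$-good* if $\big|[G(z)]_2-[u_a-z]_2\big|\le\xi$. Write $\eta=\eta_9$. The next lemma applies even when no entity lies near $z$.

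**Lemma C.3.** Suppose that the panel is calibrated, $a$ is covered and $\xi\ge\varepsilon/2$. Then a probe is $\xi$-good with probability at least $1-2e^{-m\eta^2\xi^2/8}$.

*Proof.* Put $\alpha=u_a-z$ and $\beta=z-u_{b(z)}$. Every $\bar x_b$ is within $2$ of $u_b$. Comparing $b(z)$ with a panel member that covers $a$ gives $|\beta|\le|\alpha|+5$.

We claim that $\Gamma=[\alpha+\beta]_9-[\beta]_7$ satisfies $[\Gamma]_2=[\alpha]_2$.

- If $|\alpha|<2$, neither projection is active, so $\Gamma=\alpha$.
- If $\alpha\ge2$ and $\beta\ge-7$, then $[\alpha+\beta]_9\ge\min\{\beta+2,9\}=[\beta]_7+2$.
- If $\alpha\ge2$ and $\beta<-7$, then $\alpha+\beta\ge-5$, so $\Gamma\ge2$.

The case $\alpha\le-2$ is symmetric, and the claim follows. Finally,
$$|G(z)-\Gamma|\le|D_9-[\alpha+\beta]_9|+\varepsilon/4.$$
Apply Lemma C.2 with $d=\alpha+\beta$ and $y=\xi/2$. ∎

A *step* has parameters $(W,w,m)$ with $w\ge1$. For each step and each $j\in\mathbb Z$, reserve separate cells of the table for a probe $G_j=G(jw)$. Define
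$$h(z)=\mathbf 1\{G_j>z/w-j\}\qquad\text{for }z\in[jw,(j+1)w).$$
The step maps a current estimate $Z$ to
$$Z'=Z-W+\int_{Z-W}^{Z+W}h(z)\,dz.$$
The function $h$ does not depend on $Z$. Only the probes needed for the integral are opened, and there are at most $2W/w+2$ of them.

**Lemma C.4.**

- (a) On every table, $Z'$ is nondecreasing and 2-Lipschitz in $Z$. It is nondecreasing and $w$-Lipschitz in each $G_j$.
- (b) Suppose that $|Z-u_a|\le W$ and that all opened probes are $\xi$-good, with $\xi\le1/2$. Then $|Z'-u_a|\le2w$. If $w=1$, then $|Z'-u_a|\le\xi$.

*Proof.* (a) The map $Z\mapsto Z'$ is absolutely continuous, with derivative $1+h(Z+W)-h(Z-W)\in[0,2]$ almost everywhere. Within $[jw,(j+1)w)$, the set where $h=1$ is an initial segment of length $w\min\{1,\max\{0,G_j\}\}$. This gives the claim about $G_j$.

(b) It suffices to show that, in the window, $h=1$ below $u_a-e$ and $h=0$ above $u_a+e$, where $e$ is the claimed error. Let $z\in[jw,(j+1)w)$.

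If $z<u_a-2w$, then $u_a-jw>2$, so $G_j\ge3/2$ and $h(z)=1$. If $z>u_a+2w$, then $u_a-jw<-1$, so $G_j<0$ and $h(z)=0$.

Now let $w=1$, and note that $z-j\pm\xi\in(-2,2)$. If $z<u_a-\xi$, then $[u_a-j]_2>z-j+\xi$, so $h(z)=1$. If $z>u_a+\xi$, then $[u_a-j]_2<z-j-\xi$, so $h(z)=0$. ∎

### C.4 Proof of Part 2

Let $(n_r,n_c)$ be $C$-admissible, with $C$ large. One of three cases applies.

**Ratings only.** Suppose that $n_r>n_c$ and (R2) holds. Then $n_r\ge\frac C2\max\{M/L,S^2/\varepsilon^2\}$. Apply Lemma C.1 to $\lfloor n_r\rfloor$ ratings of each entity, and set $\hat\theta_0=0$. This is resilient and monotone, and it is accurate by Chebyshev's inequality.

**Comparisons only.** Suppose that $n_c\ge n_r$. Since $S\ge1$, admissibility gives $n_c\ge\frac C2\max\{M/L,\varepsilon^{-2}\}$. Take the reference in the panel, and start from $Z_0=0$ and $W=2M$.

**Both modalities.** Suppose that $n_r>n_c$ and (R3) holds. Then $n_r\ge CM/(2L)$. Take the threshold as reference. For each entity outside the panel, compute $Z_0$ from $n'=\lfloor n_r/2\rfloor$ ratings by Lemma C.1, and put
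$$W=\max\Big\{1,\ KS\sqrt{10/(\delta n')}\Big\}.$$

We treat the last two cases together. In both, $\mathbb P(|Z_0-u_a|>W)\le\delta/10$. Put $n=\max\{W/L,\varepsilon^{-2}\}$, so that $n\ge W\ge1$. Using $1/L\le\varepsilon^{-2}$, we also have $n\lesssim n_c/C$.

**The protocol.** Let $C_0\ge1$ be a large constant, fixed before $C$, and let $m=\lceil C_0n/\sqrt W\rceil$. For each entity $a$ outside the panel, apply to $Z_0$ the three successive steps
$$(W,\sqrt W,m),\qquad(2\sqrt W,1,m),\qquad(1,1,\lceil C_0n\rceil).$$
Call the results $Z_1,Z_2,Z_3$, and output $\hat\theta_a=\lambda[Z_3]_{2M}$. Output $\hat\theta_b=x_b$ for panel members, and $\hat\theta_0=0$.

**Load.** The first two steps open at most $10\sqrt W$ probes in total, and the third opens at most four. This takes at most $28C_0n$ comparisons per entity, which is at most $n_c/2$ for large $C$. Computing $Z_0$ takes at most $n_r/2$ ratings. For large $A$, calibration fits in the remaining half of the load of its modality.

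**Accuracy.** Suppose that the panel is calibrated and $a$ is covered. Require the opened probes to be $\frac12$-good in the first two steps, and $\frac\varepsilon2$-good in the third. Each step uses fresh cells, and $m\ge C_0\sqrt W$. By Lemma C.3, the requirement fails with probability at most
$$20\sqrt W\,e^{-C_0\eta^2\sqrt W/32}+8e^{-C_0\eta^2/32}.$$
For large $C_0$, this is at most $\delta/10$ for all $W\ge1$.

If the requirement holds and $|Z_0-u_a|\le W$, Lemma C.4(b) bounds the successive errors by $2\sqrt W$, $1/2$ and $\varepsilon/2$.

A uniformly random entity therefore has $|\hat\theta_a-u_a|\le\varepsilon/2$ unless one of five events occurs: calibration fails, $\lambda<1$, the entity is uncovered, $|Z_0-u_a|>W$, or a probe fails. Each contributes at most $\delta/10$. A union bound over the two entities of a pair gives $\varepsilon$-accuracy.

**Resilience.** It suffices to consider one edit of an arbitrary table.

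Suppose first that the cell belongs to an entity $a$ outside the panel. Only $\hat\theta_a$ can change. An edited rating moves $Z_0$ by at most $KM/n'$, and hence moves $Z_3$ by at most $8KM/n'\le L$ for large $C$. By Lemmas C.2 and C.4(a), an edited comparison moves the result of its own step by at most
$$\frac{2W}{\eta C_0n}\le\frac{2L}{\eta C_0}.$$
Later steps multiply this by at most $4$. The change is thus at most $L$ once $C_0\ge8/\eta$.

Suppose next that a calibration cell is edited, so that one $x_b$ moves by at most $\zeta$.

- If $\bar x_b$ is unchanged, so is the map $z\mapsto b(z)$. Every probe then moves by at most $\zeta$. For a fixed input, each step depends on a number of probes that is bounded independently of $A$. By Lemma C.4(a), $Z_3$ moves by at most $C_1\zeta$, with $C_1$ independent of $A$. Moreover, $\lambda$ moves by at most $\zeta/\gamma$.
- If $\bar x_b$ changes, an integer lies between the two values of $x_b+U$. Then $\lambda\le\zeta/\gamma$ on both tables. Each output outside the panel moves by at most $4M\zeta/\gamma$.

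In either case, the output vector moves by at most $\sqrt A\,(1+C_1+4M/\gamma)\zeta$. This tends to zero, so it is at most $L$ for large $A$. No other cell is ever used.

**Monotonicity.** Raising a calibration answer of $b$ against $o$ does not lower $\hat\theta_{bo}=x_b$. Raising an answer in favor of an entity $a$ outside the panel affects only $\hat\theta_a$. By Lemmas C.1, C.2 and C.4(a), it does not lower it. ∎

## Appendix D. Proof of Proposition 5.2

**Part 1.** Let an $\varepsilon$-accurate protocol have cost $\mathbf b$. Lemma B.1(a) gives $\mathbf b\ge1/10$. The last observation of Appendix B.3 then gives
$$\mathbf b\gtrsim\min\{S^2,\rho\}/\varepsilon^2.$$
By Lemma C.1, ratings alone achieve cost $O(S^2/\varepsilon^2)$.

For comparisons alone, use the panel of Appendix C.2. Start from $Z=0$, with $W$ the smallest power of two that is at least $2M$. While $W>4$, apply the step $(W,W/4,m)$ and then halve $W$. Each such step opens at most ten probes. By Lemma C.3, a choice $m=O(\log\log M)$ makes all of them $\frac12$-good with probability at least $1-\delta/20$. Lemma C.4(b) then keeps $u_a$ in the window.

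Finish with a step $(4,1,m')$, where $m'=O(\varepsilon^{-2})$ makes its probes $\frac\varepsilon2$-good with probability at least $1-\delta/20$. Accuracy follows as in Appendix C.4. The cost is
$$O\big(\rho(\log M\log\log M+\varepsilon^{-2})\big).$$
Comparing the two single-modality costs with the lower bound on $\mathbf b$ proves the claim.

**Part 2.** Repeat the proof of Lemma B.1(a) with $d=4\varepsilon$, but give each entity its own base point in place of $u$. Draw these points independently and uniformly from $[M/2,3M/4]$. All scores lie in $[M/2,M]$, because $M\ge16$. As before, the divergence between the two runs is at least $18/25$.

By (2), each rating of $a$ contributes at most $2d^2/M^2$. Since the protocol is passive, its questions are independent of the scores. The score difference in a comparison involving $a$ thus has density at most $4/M$. As $\int_{\mathbb R}\Phi_f''\le2$, equation (2) shows that such a comparison contributes at most $4d^2/M$ on average. Hence
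$$\frac{18}{25}\le d^2\Big(\frac{4n_r}{M^2}+\frac{16n_c}M\Big).$$
Taking $(n_r,n_c)=(\mathbf b,\mathbf b/\rho)$ gives the first inequality. The second follows from Corollary 4.2 and $L\ge\varepsilon^2$.

**Part 3.** On $[M/2,M]$, the binary law has $\Phi_g''(u)=\cosh^{-2}u\le4e^{-M}$. With $d=M/2$, the hypothesis gives $d^2n_rJ\le1/50$. Lemma B.1(b) yields $n_c\ge M/(600L)$. Lemma B.1(a), on a subinterval of length $4\varepsilon$, yields $n_c\gtrsim\varepsilon^{-2}$. ∎
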